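# The Lattice of Partly Normalized Conditional Expressions

Claude

*Autonomous unpublished manuscript*

Boyer and Moore normalize a conditional expression using one rule, which moves an *If* out of the test of another. The rule overlaps with itself and duplicates subexpressions. Nevertheless, when it may be applied anywhere, the expressions having a given normal form make up a finite lattice under reduction. The proof yields a quadratic test for whether one expression reduces to another, and gives the homotopy type of every interval.

A finite lattice embeds in one of these lattices exactly when it has a certain kind of measure function. This condition is decidable in polynomial time, and every finite lower bounded lattice meets it. So, in contrast with the Tamari lattices, no nontrivial lattice identity holds throughout the family.

# Contents

1. Between an expression and its normal form
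2. Stacks and cuts
3. Proving the lattice property
4. A structurally recursive test for reduction
5. A measure function on lattices
6. Every sublattice has a measure
7. Towers of switches
8. Every lattice with a measure embeds
9. Conclusions

# 1 Between an expression and its normal form

Conditional expressions are built from atoms by the ternary constructor $If$. The letter $a$ will always stand for an atom. The tautology checker of Boyer and Moore [4] first normalizes its input using the rule

$$If(If(u,v,w),y,z)\;\to\;If(u,If(v,y,z),If(w,y,z)). \tag{1}$$

Paulson [14] studies three functions that do this, $norm$, $norm_1$ and $norm_2$, and compares proofs of their termination. They apply the rule in different orders and pass through different expressions. What structure do all the possible intermediate expressions have? If two normalizers are interrupted, is there an earliest expression at which they can be made to agree?

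Allow (1) to be applied to any subexpression, and write $y\le x$ if $x$ reduces to $y$ in zero or more steps. As in a termination proof, reduction goes downwards. Theorem 1 shows that the expressions with a given normal form are a lattice under $\le$. Call it an *expression lattice*. Theorem 2 determines the sublattices of expression lattices.

Two earlier lattice theorems are close to Theorem 1. If a conditional had only one branch, (1) would be the associative law, whose reduction order is the Tamari lattice [7, 10]. That rule overlaps with itself but copies nothing. Giraudo [9] obtains his *Mockingbird lattices* from the rule $\mathbf{M}x\to xx$, which copies but has no overlap. Rule (1) has both difficulties. The semilattices of Berry and Lévy [1] do not settle the matter: their elements are classes of reduction sequences, and their rules do not overlap.

Grätzer asked which lattices embed in Tamari lattices. Geyer [8] conjectured that every finite *bounded* lattice does (the term is explained in section 5). Santocanale and Wehrung [15] refuted this by finding nontrivial identities that hold in all Tamari lattices. They showed that the conjecture fails for permutohedra too. For rule (1), Grätzer's question has a complete answer and Geyer's statement is true.

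# 2 Stacks and cuts

A *frame* is a pair $P=(y,z)$ of expressions, called its *branches*. Write $xP$ for $If(x,y,z)$. A *stack* is a list of frames. Every expression is uniquely $a\sigma$, with a *head* $a$ and a stack $\sigma$. Rule (1) becomes

$$uPQ\to u(P*Q),\qquad\text{where } (v,w)*Q=(vQ,wQ).$$

So a step *merges* a frame with its right neighbour, either in the main stack or in the stack of a branch at some depth.

Define *height* by

$$ht(a)=0,\qquad ht(xP)=ht(x)+ht(P),\qquad ht(y,z)=1+\max(ht(y),ht(z)).$$

The height of a stack is the sum over its frames. Since $ht(P*Q)=ht(P)+ht(Q)$, reduction preserves height.

To evaluate $x=a(y,z)\tau$ one tests $a$ and continues with $x/0=y\tau$ or $x/1=z\tau$. Both have smaller height than $x$. Merging the first frame with each of the others in turn shows that

$$If(a,\,x/0,\,x/1)\le x. \tag{2}$$

Iteration defines $x/p$ for certain binary words $p$, the *nodes* of $x$. The empty word $\varepsilon$ is the root. A node is a *leaf* if $x/p$ is an atom, and *inner* otherwise.

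From now on a frame of $x$ means an occurrence of a frame, at any depth. Passing to $x/p$ discards frames but never copies them. Say that $F$ is *pending* at $p$ if it belongs to the main stack of $x/p$. Every frame is pending somewhere: keep descending, and whenever $F$ lies inside the first frame take the branch that contains it.

The *continuation* $\kappa(F)$ consists of the frames to the right of $F$ in its own stack, followed by $\kappa(F')$ if that stack belongs to a branch of $F'$. It does not change on passing from $x$ to $x/0$ or $x/1$. So wherever $F$ is pending, the main stack ends with $F\kappa(F)$.

A *cut* of $x$ is a pair $(p,k)$ such that $x/p=a\sigma\tau$, with $\sigma$ and $\tau$ nonempty and $ht(\tau)=k$. The number $k$ is its *level*, and the last frame of $\sigma$ is its *owner*. Thus a frame with nonempty continuation owns one cut at each node where it is pending, always of level $ht(\kappa(F))$. Let $C(x)$ be the set of cuts of $x$.

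**Lemma 1.** Let the step $x\to x'$ merge $F$ with its right neighbour. Then $x$ and $x'$ have the same nodes, and $x'/p\le x/p$ at each of them. The set $C(x')$ is $C(x)$ without the cuts owned by $F$, and there is at least one of these.

**Proof.** By induction on $p$, the expression $x'/p$ results from $x/p$ by the same merge if $F$ still occurs there, and equals $x/p$ otherwise. The only case to check is where $F$ is the first frame: both $a(v,w)G\tau$ and $a(vG,wG)\tau$ continue with $vG\tau$ or $wG\tau$.

If $F$ is pending at $p$, the merge removes just its cut at $p$. Otherwise the frames in the main stack keep their heights, and the cuts at $p$ are unchanged. Finally, $F$ is pending somewhere and $\kappa(F)$ is nonempty. Q.E.D.

Call two expressions *similar* if they have the same nodes and the same head at each node. By Lemma 1 an expression is similar to its reducts. By (2) and induction on height it has a normal reduct, and a normal expression is determined by its nodes and heads. Hence *similar* means *having the same normal form*. If $x$ and $y$ are similar, then $x/p$ and $y/p$ are similar and have equal heights.

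At every node $p$ of $x$ we have $(x\tau)/p=(x/p)\tau$. So if $x$ is not an atom and $\tau$ has height $k>0$, then

$$\begin{aligned}C(x\tau)={}&\{(p,j+k):(p,j)\in C(x)\}\\ &\cup\{(p,k): p \text{ an inner node of } x\}\\ &\cup\{(\ell s,j): \ell \text{ a leaf of } x,\ (s,j)\in C(a\tau)\}.\end{aligned}\tag{3}$$

The choice of $a$ is immaterial. The three parts have levels above $k$, equal to $k$, and below $k$.

**Lemma 2.** If $x\tau$ and $x'\tau'$ are similar and $ht(\tau)=ht(\tau')$, then $x$ is similar to $x'$, and $a\tau$ to $a\tau'$.

**Proof.** The nodes of $x$ are exactly the nodes $p$ of $x\tau$ at which $ht((x\tau)/p)\ge ht(\tau)$. So $x$ and $x'$ have the same nodes and heads. For the second claim descend to a common leaf. Q.E.D.

# 3 Proving the lattice property

The main lemma reduces two expressions together, doing no more work than is needed to make them agree.

**Lemma 3.** Similar expressions $x$ and $y$ have a common reduct $z$ with $C(z)=C(x)\cap C(y)$.

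**Proof.** By induction on height. Atoms are trivial.

Suppose that $x$ and $y$ share a cut $(\varepsilon,k)$ at the root. Then $x=x'\tau$ and $y=y'\tau'$, where $\tau$ and $\tau'$ have height $k$ and $0<k<ht(x)$. By Lemma 2 the induction hypothesis applies to $x',y'$, giving $z'$, and to $a\tau,a\tau'$, giving $a\tau''$. Steps within a stack do not depend on what precedes it, so $z=z'\tau''$ is a common reduct. Each of the three parts of $C(z)$ in (3) is the required intersection.

Suppose that they share no cut at the root. The induction hypothesis for $x/i$ and $y/i$ gives $z_i$, for $i=0,1$. Put $z=If(a,z_0,z_1)$, where $a$ is the common head. By (2) this is a common reduct. Its cuts are the pairs $(ip,j)$ with $(p,j)\in C(x/i)\cap C(y/i)$, and these are all the cuts shared by $x$ and $y$. Q.E.D.

A greatest element is found by reversing the rule, as Giraudo does for $\mathbf M$.

**Lemma 4.** Among the expressions with a given normal form, one reduces to all the others.

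**Proof.** The reversed rule $u(P*Q)\Rightarrow uPQ$ decreases size, so it terminates. By the Knuth–Bendix criterion [12] it is confluent if its critical pairs are joinable. The only proper overlaps occur in $u(P*(Q*R))$. Put $P=(v,w)$. The outer step leads to $uP(Q*R)\Rightarrow uPQR$. An inner step, in either branch, can be followed by the same step in the other branch, and then

$$u(vQR,\,wQR)\Rightarrow u(vQ,\,wQ)R\Rightarrow uPQR.$$

So the reversed rule is confluent. Similar expressions are interconvertible, and hence have the same $\Rightarrow$-normal form. Q.E.D.

**Theorem 1.** The expressions with a given normal form make up a finite lattice under $\le$. For any two of them,

$$y\le x\iff C(y)\subseteq C(x),\qquad C(x\wedge y)=C(x)\cap C(y).$$

**Proof.** By Lemma 1 each step strictly shrinks the set of cuts. So $\le$ is a partial order, and $y\le x$ implies $C(y)\subseteq C(x)$. Conversely, assume this inclusion. The common reduct $z$ of Lemma 3 has the same cuts as $y$, so it is reached from $y$ in no steps, and $y=z\le x$.

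Lemma 3 now supplies meets and Lemma 4 a greatest element. That element has finitely many cuts, so the order is finite. A finite order with meets and a greatest element is a lattice. Q.E.D.

For example, let $P=(a,a)$. The expression $aPPP$ has four cuts: $(\varepsilon,2)$, $(\varepsilon,1)$, $(0,1)$ and $(1,1)$. Its seven reducts correspond to the whole set, to $\{(\varepsilon,2)\}$, to the set of all three cuts of level 1, and to the four subsets of $\{(0,1),(1,1)\}$. Joins can exceed unions: the join of $\{(\varepsilon,2)\}$ and $\{(0,1)\}$ is the whole set.

The next consequence is the analogue of a theorem of Björner and Wachs on Tamari lattices [3].

**Corollary.** Let $y<x$, and let $k$ be the number of one-step reducts of $x$ that reduce to $y$. If $y$ is their meet, the open interval between $y$ and $x$ is homotopy equivalent to a sphere of dimension $k-2$. Otherwise it is contractible. The Möbius function is accordingly $(-1)^k$ or $0$.

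**Proof.** Different steps from $x$ remove disjoint nonempty sets of cuts. So the $k$ reducts are the coatoms of $[y,x]$, and different sets of them have different meets. By the crosscut theorem [2, Theorem 10.8], the open interval is homotopy equivalent to the complex of those sets of coatoms whose meet is not $y$. This is the boundary of a simplex on $k$ vertices in the first case, and the whole simplex in the second. Q.E.D.

# 4 A structurally recursive test for reduction

An expression can have exponentially many cuts. To compare two expressions there is no need to list them.

**Fact.** $If(u,v,w)\le x$ if and only if $x=x'\tau$, where

$$ht(\tau)=ht(v,w),\qquad u\le x',\qquad v\le(a\tau)/0,\qquad w\le(a\tau)/1.$$

**Proof.** Given such a splitting, merge $\tau$ into one frame as in (2), and then reduce the three parts.

Conversely, suppose that $x$ reduces to $u(v,w)$. If $u$ is an atom, let $\tau$ be the whole stack of $x$. Otherwise $(\varepsilon,ht(v,w))$ is a cut of the reduct, hence of $x$, and this gives $\tau$. In both cases $u\le x'$ and $a(v,w)\le a\tau$. This is immediate in the first case, and follows from Lemma 2, (3) and Theorem 1 in the second. Lemma 1 gives the two remaining conditions. Q.E.D.

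There is at most one splitting of the required height, and only an atom reduces to an atom. So the Fact is a program for deciding $y\le x$ by structural recursion on $y$. It makes at most one call for each subexpression of $y$, and its other argument never grows. With heights computed in advance it takes $O(|x|\,|y|)$ list and arithmetic operations. Zeilberger's focused sequent calculus [16] plays the same role for the associative law, and he also derives the lattice property by a recursion on pairs of terms.

# 5 A measure function on lattices

Let $K$ be a finite lattice with least element $0$. Call $m:K\to\mathbf N$ an *exchange measure* if, whenever $q\le b\vee c$, there is an element $q'$ such that

$$(q'\le b\ \text{ or }\ q'\le c),\qquad m(q')\le m(q),\qquad q\vee r=q'\vee r. \tag{4}$$

Here $r$ is the join of all elements $e\le b\vee c$ with $m(e)<m(q)$. Informally, once the simpler parts of $b\vee c$ are granted, $q$ can be exchanged for a part of $b$ or a part of $c$.

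An *embedding* is an injection that preserves binary meets and joins.

**Theorem 2.** A finite lattice $K$ embeds in an expression lattice if and only if it has an exchange measure. This can be decided in time polynomial in $|K|$.

The two implications are proved in sections 6 to 8. For the decision procedure put $Q_{-1}=\emptyset$. Let $Q_n$ be the largest set $Q$ with the following property: whenever $q\in Q$ and $q\le b\vee c$, some $q'\in Q$ below $b$ or below $c$ satisfies $q\vee r=q'\vee r$, where $r$ is the join of the members of $Q_{n-1}$ below $b\vee c$. It is computed by starting from $K$ and repeatedly deleting offenders.

Enlarging $Q_{n-1}$ can only enlarge $Q_n$, so the sequence increases and settles within $|K|$ rounds. If $m$ is an exchange measure then, by induction, $Q_n$ contains all elements of measure at most $n$, and the sequence reaches $K$. If it reaches $K$, then sending $q$ to the first $n$ with $q\in Q_n$ defines an exchange measure.

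Some standard terms are needed to draw the consequences [6]. A join-irreducible element $q$ has a unique lower cover $q_*$. For distinct join-irreducibles, write $p\mathrel Dq$ if some $c$ satisfies $p\le q\vee c$ and $p\not\le q_*\vee c$. A finite lattice is *lower bounded* when $D$ has no cycles, and *bounded* when its dual is lower bounded too. It is *join-semidistributive* if $r\vee p=r\vee q$ implies $r\vee p=r\vee(p\wedge q)$.

**Corollary.**

1. Every finite lower bounded lattice embeds in an expression lattice.
2. An identity that holds in all expression lattices holds in all lattices.
3. A finite join-semidistributive lattice embeds only if it is lower bounded.
4. No simple lattice with more than two elements embeds.

**Proof.** *Part 1.* Put $m(0)=0$. Give a join-irreducible $q$ the measure one plus the length of the longest $D$-path from $q$. Give the remaining elements a still larger measure. Let $q\le b\vee c$. If $q\le b$ or $q\le c$, take $q'=q$. Otherwise it suffices to show $q\le r$, for then $q'=0$ will do. This is clear if $q$ is join-reducible.

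If $q$ is join-irreducible, choose a minimal downward closed set $X$ of join-irreducibles, each below $b$ or below $c$, with $q\le\bigvee X$. For each maximal $p\in X$ the element $\bigvee(X\setminus\{p\})$ witnesses $q\mathrel Dp$. Hence $q\le\bigvee X\le r$.

*Part 2.* This follows from part 1 and Day's theorem [5] that an identity true in all finite bounded lattices is true in all lattices.

*Part 3.* Let $m$ be an exchange measure, and let $c$ witness $p\mathrel Dq$. Every $e\le q\vee c$ with $m(e)<m(q)$ lies below $q_*\vee c$, by induction on $m(e)$. For (4) gives $e\le e'\vee r$, the induction hypothesis covers $r$, and $e'$ is either below $c$ or strictly below $q$. Therefore $m(q)\le m(p)$.

If the measures are equal, apply (4) to $p\le q\vee c$. Now $r\le q_*\vee c$, so the element exchanged for $p$ can only be $q$. Semidistributivity gives $p\le r\vee(p\wedge q)$. Thus $p\wedge q\not\le q_*$, which means $q<p$. So $D$ goes down in the lexicographic combination of the measure and the lattice order, and has no cycles.

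*Part 4.* Let $q$ have least measure among the nonzero elements. Then $r=0$ in (4), so $q\le b\vee c$ implies $q\le b$ or $q\le c$. The truth value of $q\le b$, as a function of $b$, is therefore a homomorphism onto the two-element lattice. Q.E.D.

For instance, part 4 excludes the five-element diamond $M_3$, and part 3 excludes the lattice of convex subsets of a four-element chain. Part 1 does not exhaust the lattices that embed: the seven-element lattice of section 3 has $D$-cycles.

# 6 Every sublattice has a measure

A join can acquire new cuts. The next two lemmas say that each new cut has the same owner as an old one, and that cuts with the same owner are tied together by cuts of higher level.

**Lemma 5.** Let $z=x\vee y$. Every frame $F$ of $z$ with nonempty continuation owns a cut that lies in $C(x)\cup C(y)$.

**Proof.** By induction on the depth at which $F$ is nested. If $F$ has a right neighbour, merging them loses only the cuts owned by $F$. The result is not an upper bound of $x$ and $y$, so by Theorem 1 one of those cuts is in $C(x)\cup C(y)$.

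Otherwise $F$ ends a branch of a frame $F'$ with the same continuation $\kappa$, of height $k$. By the induction hypothesis $F'$ owns a cut $(p,k)$ that lies in, say, $C(x)$. Write $z/p=z'\kappa$ and $x/p=x'\kappa'$, with $ht(\kappa')=k$. The frame $F$ occurs in $z'$, so it is pending at an inner node $s$ of $z'$. By Lemma 2, $s$ is also an inner node of $x'$. So $F$ owns $(ps,k)$, and this is a cut of $x$. Q.E.D.

**Lemma 6.** Let $F$ be a frame of $z$ whose continuation has height $k>0$. Let $u$ be similar to $z$ and have every cut of $z$ of level above $k$. Then $u$ has all the cuts owned by $F$, or none of them.

**Proof.** By induction on the height of $z$. There are three cases.

- $F$ belongs to the main stack. Write $z=z'\lambda$ with $\lambda=F\kappa(F)$. Then $F$ is pending exactly at the nodes of $z'$. We can write $u=u'\lambda'$ with $ht(\lambda')=ht(\lambda)$. This is trivial if $z'$ is an atom, and otherwise holds because $(\varepsilon,ht(\lambda))$ is a cut of level above $k$. By Lemma 2, $u/p=(u'/p)\lambda'$ at every node $p$ of $z'$. So $u$ has the cut $(p,k)$ just when $\lambda'$ has a suffix of height $k$, a condition independent of $p$.

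- $F$ lies inside branch $i$ of the first frame. It is pending only at nodes beginning with $i$. Apply the induction hypothesis to $z/i$ and $u/i$.

- $z=aP\tau$, and $F$ lies inside a frame of $\tau$. Then $ht(\tau)>k$, so $u=u'\tau'$ with $ht(\tau')=ht(\tau)$. By Lemma 2 and (3) the induction hypothesis applies to $a\tau$ and $a\tau'$. The cuts owned by $F$ in $z$ are the pairs $(\ell s,k)$, where $\ell$ is a leaf of $aP$ and $F$ owns $(s,k)$ in $a\tau$. By (3), $u$ has $(\ell s,k)$ just when $a\tau'$ has $(s,k)$. Q.E.D.

**Proof of necessity in Theorem 2.** Let $K$ be a sublattice of a lattice of expressions of height $H$. For each cut $\xi$ of the greatest element of $K$, let $\langle\xi\rangle$ be the least member of $K$ having that cut. It exists because meets are intersections. Give the least element $0$ of $K$ the measure $0$. For any other $q$, let $m(q)$ be the least $H-k$ such that $q=\langle\xi\rangle$ for a cut $\xi$ of level $k$. If there is no such cut put $m(q)=H$. Note that levels lie strictly between $0$ and $H$.

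Let $q\le z=b\vee c$. The case $q=0$ is trivial. If $m(q)=H$, then $q$ is the join of the elements $\langle\xi\rangle$ for $\xi\in C(q)$, which have smaller measure. So $q\le r$, and we take $q'=0$.

Otherwise $q=\langle\xi\rangle$, where $\xi$ has level $k$ and $m(q)=H-k$. Let $F$ own $\xi$ in $z$. By Lemma 5 it also owns a cut $\xi'$ of $b$ or of $c$, again of level $k$. Then $q'=\langle\xi'\rangle$ meets the first two conditions of (4). Each cut $\eta$ of $z$ of level above $k$ satisfies $\langle\eta\rangle\le r$. So Lemma 6 applies to $q\vee r$ and to $q'\vee r$, showing that each has both $\xi$ and $\xi'$. They are therefore equal. Q.E.D.

# 7 Towers of switches

The converse needs only a small supply of expressions. Put $t_0=a$ and $t_{n+1}=If(If(a,a,a),t_n,a)$. The reducts of $t_{n+1}$ have two forms:

$$If(If(a,a,a),x,a)\qquad\text{and}\qquad If(a,If(a,y,a),If(a,z,a)),$$

with $x,y,z\le t_n$. Each form is ordered componentwise, and the first reduces to the second just when $y,z\le x$.

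Let $W_n$ be the family of sets $U$ of binary words of length less than $n$ such that

$$s\in U\quad\text{implies}\quad(s0u\in U\iff s1u\in U)\ \text{ for all words } u. \tag{5}$$

A member of $W_{n+1}$ is $\{\varepsilon\}\cup0U\cup1U$ or $0U\cup1U'$, with $U,U'\in W_n$. By induction, $W_n$ under inclusion is isomorphic to the lattice of reducts of $t_n$. Up to duality and indexing, these are the Mockingbird lattices [9]. The reducts of $If(a,x,y)$ form the product of the lattices of reducts of $x$ and $y$. So it suffices to embed $K$ in a finite product of lattices $W_n$.

The construction uses distances with values in $K$, a device familiar from Jónsson's representations of lattices [11]. A *space* is a finite nonempty set with a symmetric function $d$ into $K$ such that $d(x,x)=0$ and $d(x,z)\le d(x,y)\vee d(y,z)$. Distinct points may have distance $0$. A map of spaces is *nonexpansive* if $d(f(x),f(y))\le d(x,y)$. A function $h$ from a space to $K$ is *Lipschitz* if $h(x)\le h(y)\vee d(x,y)$.

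A *tower* of depth $n$ labels each binary word $p$ of length less than $n$, called a *switch*, with an element $h(p)$ of $K$. Each set $Y_j=\{0,1\}^j$ is made a space in turn. The labelling must be Lipschitz on $Y_j$, and $Y_{j+1}$ then receives the distance

$$d(pi,p'i')=\begin{cases}d(p,p')&\text{if } i=i',\\ d(p,p')\vee h(p)&\text{otherwise.}\end{cases}$$

The Lipschitz condition gives symmetry and the triangle inequality. Call $Y_n$ the *space of the tower*.

A *flip* at switch $s$ interchanges $s0u$ and $s1u$, which are at distance $h(s)$. Correcting the letters of $p$ from right to left reaches any $p'$ of the same length by flips whose labels have join $d(p,p')$. So the Lipschitz and nonexpansive conditions need only be checked on flips. In particular, a labelling is a tower exactly when

$$h(s0u)\vee h(s)=h(s1u)\vee h(s) \tag{6}$$

for all switches $s0u$.

Given a Lipschitz function $h$ on a space, say that a point $p$ *splits* if, whenever $h(p)\le b\vee c$, there is a point $p'$ with

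$$d(p,p')\le b\vee c\qquad\text{and}\qquad(h(p')\le b\ \text{ or }\ h(p')\le c).$$

Call an element of $K$ *good* if it is a label in some tower all of whose switches split.

**Lemma 7.** If every element of $K$ is good, then $K$ embeds in an expression lattice.

**Proof.** Take a tower of depth $n$ whose switches all split, and put $e(b)=\{p:h(p)\le b\}$. By (6) this belongs to $W_n$, and $e$ clearly preserves meets.

For joins, let $U\in W_n$ contain $e(b)$ and $e(c)$. We show that each $p\in e(b\vee c)$ belongs to $U$, by induction on its length. Splitting gives a point $p'\in U$, connected to $p$ by flips at shorter switches in $e(b\vee c)$. Those switches belong to $U$ by the induction hypothesis, so $p\in U$ by (5).

Thus $e$ is a homomorphism. If $b$ is a label and $b\not\le c$, then $e(b)\not\subseteq e(c)$. Taking one tower for each $b$ embeds $K$ in a product. Q.E.D.

Say that a switch $p$ *leans on* a switch $p'$ of the same length if $d(p,p')\le h(p)$. Then $h(p')\le h(p)$. Leaning is reflexive and transitive, and a switch that leans on a splitting switch also splits.

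**Lemma 8.** Suppose that each switch of a tower either splits or leans on a member of a set $B$ of switches with good labels. Then all labels of the tower are good.

**Proof.** By induction on $|B|$. The empty case is the definition. Otherwise choose $p\in B$. There is a tower with labelling $g$, all of whose switches split, and with a switch $o$ such that $g(o)=h(p)$.

Build a new labelling $h'$ that agrees with $g$ on words shorter than $o$. For each word $x$ as long as $o$, and each old switch $s$, put

$$h'(xs)=\begin{cases}g(x)&\text{if } s=p,\\ h(s)\vee d(x,o)&\text{otherwise.}\end{cases}$$

Condition (6) holds for flips within $x$, since $g(x)$ and $d(x,o)$ are Lipschitz in $x$. For the other flips put $t=d(x,o)$. Then $h'(xs)\vee t=h(s)\vee t$ for every $s$, including $p$. Each side of (6) joins the labels of two different switches, so it is at least $t$. It therefore equals the corresponding old side joined with $t$. So $h'$ is a tower.

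The switches shorter than $o$ still split. Each $xp$ splits because $x$ splits for $g$. Every other $xs$ leans on $os$. The switches $os$ form a copy of the old tower, with the same labels and distances. Hence the induction hypothesis applies to the set $\{os:s\in B,\ s\ne p\}$. Q.E.D.

The element $0$ is good, by a tower with one switch. If $b$ and $c$ are good then so is $b\vee c$: apply Lemma 8 to the tower $h(\varepsilon)=b$, $h(0)=c$, $h(1)=b\vee c$, in which $1$ leans on $0$. Thus *every join of good elements is good*.

# 8 Every lattice with a measure embeds

Elements of equal measure can be exchanged for one another in cycles, so they must be proved good simultaneously. It is easy to display the exchanges in a space. The work lies in simulating that space by a tower.

The first step uses the idea behind the Krasner–Kaloujnine embedding into a wreath product [13].

**Lemma 9.** Let $Y$ be the space of a tower. There is a tower using no other labels, with space $Z$, and there are nonexpansive maps $\phi_1,\dots,\phi_k:Z\to Y$ with two properties.

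- *Lifting.* For all $i$, $z$ and $y$ there is a $z'$ with $\phi_i(z')=y$ and $d(z,z')\le d(\phi_i(z),y)$.
- *Covering.* For each $z$, every point of $Y$ is $\phi_i(z)$ for some $i$.

**Proof.** By induction on depth. Depth $0$ is trivial. Suppose that $Z$ and the $\phi_i$ serve for $Y_j$. Append $k$ letters $\beta_1\cdots\beta_k$ to each $z$, labelling the switch before the $i$th new letter with $h(\phi_i(z))$. These labels are Lipschitz, and

$$d(z\beta,z'\beta')=d(z,z')\vee\bigvee_{\beta_i\ne\beta'_i}h(\phi_i(z)).$$

For each $i$ take two maps into $Y_{j+1}$. They send $z\beta$ to $\phi_i(z)$ followed by $\beta_i$, and to $\phi_i(z)$ followed by $1-\beta_i$. They are nonexpansive, and covering is inherited. To lift a move, lift its first component and change $\beta_i$ if necessary. Q.E.D.

**Lemma 10.** Let $M$ be a space whose distances are good. Let $g:M\to K$ be a Lipschitz function for which every point splits. Then every value of $g$ is good.

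**Proof.** A *simulation* for a subset $S\subseteq M$ consists of the space $Y$ of a tower with good labels, a nonexpansive map $f:Y\to M$, and a Lipschitz function $\rho:Y\to K$ with good values. Call $y$ *pure* if $\rho(y)=0$. There are three requirements.

- (A) For each $y$ there is a pure $y'$ with $d(y,y')\le\rho(y)$.
- (B) $f$ maps the pure points onto $M$.
- (C) If $y$ is pure, $v\in M$, and $f(y)$ or $v$ belongs to $S$, then there is a pure $y'$ with $f(y')=v$ and $d(y,y')\le d(f(y),v)$.

For $S=\emptyset$, take a sufficiently deep tower whose every label is the join of all distances in $M$. Let $f$ be any surjection and put $\rho=0$.

*Adding a point.* Given a simulation for $S$ and a point $u\in M$, we build one for $S\cup\{u\}$. Take $Z$ and $\phi_1,\dots,\phi_k$ from Lemma 9. The functions

$$\delta_i(z)=\rho(\phi_i(z))\vee d(f(\phi_i(z)),u)$$

are Lipschitz and have good values. Append $k$ letters to each $z$, and write the result as $(z,I)$, where $I$ is the set of new positions holding a $1$. Put

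$$\Delta_i=\bigvee_{j\in I,\ j<i}\delta_j(z),\qquad\lambda_i=\delta_i(z)\vee\Delta_i,$$

and label the switch before the $i$th new letter with $\lambda_i$. Define $f'(z,\emptyset)=u$ and $\rho'(z,\emptyset)=0$. If $I$ has greatest element $i$, define

$$f'(z,I)=f(\phi_i(z)),\qquad\rho'(z,I)=\rho(\phi_i(z))\vee\Delta_i.$$

We check on flips that this is a tower, that $f'$ is nonexpansive, and that $\rho'$ is Lipschitz. Flips within $z$ are harmless, since every ingredient is Lipschitz or nonexpansive in $z$.

Consider a flip of the $i$th new letter, at distance $\lambda_i$. Later labels merely gain or lose the term $\delta_i(z)\le\lambda_i$. If $I$ has an element above $i$, the same is true of $\rho'$, and $f'$ does not change. If it has none, both values of $\rho'$ are below $\lambda_i$, and both values of $f'$ are within $\lambda_i$ of $u$, hence of each other.

For (A), the points $(z,\emptyset)$ are already pure. If $i=\max I$, move from $(z,I)$ to $(z,\{i\})$, at distance $\Delta_i$. Then lift a move from $\phi_i(z)$ to a pure point of $Y$, at distance at most $\rho(\phi_i(z))$.

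Call $(z,\{i\})$ *standard* if $\phi_i(z)$ is pure. Standard points are pure. By covering and the old (B), for every $z$ and every $v\in M$ there is a standard $(z,\{j\})$ with image $v$. This gives (B).

Every pure point is at distance $0$ from a standard point with the same image. For $I\ne\emptyset$ use $(z,\{\max I\})$. For $I=\emptyset$ use a standard $(z,\{j\})$ with image $u$, so that $\delta_j(z)=0$. It therefore suffices to check (C) at a standard point $(z,\{i\})$. Let its image be $w$.

If $w$ or $v$ belongs to $S$, lift the move given by the old (C). If $w$ or $v$ equals $u$, move through $(z,\emptyset)$ to a standard $(z,\{j\})$ with image $v$. The distance is at most

$$\delta_i(z)\vee\delta_j(z)=d(w,u)\vee d(v,u)=d(w,v).$$

*The final tower.* By repetition there is a simulation for $S=M$. Deepen its tower by one, giving each $y\in Y$ the Lipschitz label $h(y)=g(f(y))\vee\rho(y)$.

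These new switches split. If $h(y)\le b\vee c$, then (A) leads, within distance $b\vee c$, to a pure $y'$, and $g(f(y'))=h(y')\le b\vee c$. The point $f(y')$ splits in $M$, and (C) carries the resulting move back to a pure point of $Y$.

All other switches have good labels. By Lemma 8 every label is good, and by (B) the labels include every value of $g$. Q.E.D.

**Proof of sufficiency in Theorem 2.** Let $m$ be an exchange measure. We show by induction on $n$ that each element $q_0$ of measure $n$ is good.

Form a graph whose vertices are the elements of measure at most $n$. Two distinct vertices $q,q'$ have an edge labelled $r$ for each good $r$ such that $q\vee r=q'\vee r$. We pass to the mod 2 homology cover of this graph. Writing $\triangle$ for symmetric difference, let $M$ consist of the pairs $(q,A)$ where $A$ is a set of edges whose vertices of odd degree are $\{q_0\}\triangle\{q\}$. Define

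$$d((q,A),(q',A'))=\text{the join of the labels in }A\triangle A',\qquad g(q,A)=q.$$

This is a space with good distances. If $q\ne q'$, then $A\triangle A'$ has just these two vertices of odd degree, so it contains a path between them. Following the path shows that $g$ is Lipschitz.

Every point $(q,A)$ splits. Given $q\le b\vee c$, take $q'$ and $r$ from (4). Then $q'$ is a vertex, and $r$ is good, being a join of elements of measure less than $n$. If $q'=q$ no move is needed. Otherwise add or remove the edge labelled $r$ between $q$ and $q'$. This reaches a point with value $q'$ at distance $r\le b\vee c$.

By Lemma 10, $q_0=g(q_0,\emptyset)$ is good. Lemma 7 completes the proof. Q.E.D.

# 9 Conclusions

The measure function credited to Shostak in [14] shows that normalization makes progress. The set of cuts says what that progress consists of. Each step removes some cuts, and an expression is determined by its normal form and the cuts that remain. Two interrupted normalizers can first be made to agree at the expression that has exactly the cuts neither has removed.

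Lemmas 1 to 3 do not depend on the number of branches in a frame, provided it is positive. So the reducts of a term also form a lattice under the corresponding rule for multiway case expressions, and frames with one branch give the Tamari lattice again.

Theorem 2 shows the effect of the second branch. A cut of high level forces several evaluation paths to share one piece of text, and so ties their lower cuts together. These ties suffice to represent every finite lower bounded lattice. But they are symmetric and are always controlled from a higher level, and the exchange measure records precisely that restriction.

Both theorems concern rule (1) alone, without simplification of constant or repeated tests. The embedding of section 8 produces enormous expressions, and I do not know how small they can be made.
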